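\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\opt}{\operatorname{OPT}}
\newcommand{\comp}{\operatorname{CR}}
\newcommand{\bestfirst}{\textnormal{\textsc{BestFirst}}}
\newcommand{\multiscale}{\textnormal{\textsc{MultiScaleScore}}}
\newcommand{\levelpr}{\textnormal{\textsc{LevelPruning}}}
\newcommand{\heaviest}{\textnormal{\textsc{HeaviestVoter}}}

\title{Calling the Borda Winner by Counting Twice:\\
A Short Proof of the $O(\sqrt m)$ Competitive Ratio\\ with Next-Best Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shah and Yu showed that a deterministic algorithm can find all Borda winners among $m$ alternatives using $O(\sqrt m)$ times the number of next-best queries needed in hindsight. We give a short proof. It suffices to keep querying any voter who has not yet revealed a currently leading alternative. One counting lemma, which compares the two halves of the run, shows that this algorithm has competitive ratio at most $\min\{m,9\sqrt m\}$. The same lemma recovers their theorem for their own algorithm and extends the bound to concave scoring rules with a positive top gap, at a loss that depends on the gap. By a separate argument, we show that a weighted choice of voter achieves ratio $O(\log m)$ for Borda count.
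\end{abstract}

\section{Introduction}\label{sec:intro}

When there are many alternatives, asking every voter for a full ranking is expensive, and a small part of the rankings often decides the election. In the \emph{next-best query model}, voters disclose their rankings from the top, one alternative per query. An algorithm is judged by its \emph{competitive ratio}, which compares its number of queries with the fewest that would have determined the winners of the same election.

For Borda count with $m$ alternatives, reading every ballot has ratio $\Theta(m)$. The main theorem of Shah and Yu~\cite[Theorem~6]{SY26} states that their deterministic algorithm \multiscale{} determines the complete set of Borda winners with ratio at most $4$ for $2\le m\le4$, and at most $20\sqrt m$ for $m\ge5$, for any number of voters. The algorithm guesses the winning score by doubling. For each guess, it reads all ballots to a common depth and tests the surviving alternatives against a threshold. If every guess fails, it reads everything. The analysis bounds the survivors at each scale and the cost of each test, sums over the scales, and separates cases according to the winning score. We ask:
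\begin{quote}
\emph{How much of this structure does the $O(\sqrt m)$ guarantee need?}
\end{quote}

\subsection{Our Results}

In Section~\ref{sec:warmup}, we warm up by reproving the lower bounds of~\cite{SY26} on the hindsight optimum.

In Section~\ref{sec:borda}, we show that the guesses, common depths, threshold tests and fallback can all be dropped. Lemma~\ref{lem:cheap} says that in \emph{any} sequence of next-best queries, only a limited number can go to voters who have yet to reveal a strong contender. It immediately gives ratio at most $\min\{m,9\sqrt m\}$ for a one-loop algorithm, \bestfirst{} (Theorem~\ref{thm:main}). Lemmas~\ref{lem:opt} and~\ref{lem:cheap} and Theorem~\ref{thm:main} make up the entire proof. The two lemmas also give the theorem of Shah and Yu as stated, for \multiscale{} itself (Theorem~\ref{thm:multiscale}).

In Section~\ref{sec:extensions}, we prove two further results, which the short proof does not use. For a concave scoring rule with top gap $\gamma>0$, a variant of \bestfirst{} has ratio $O(1/(\gamma\sqrt m))$ (Theorem~\ref{thm:concave}). This improves on the ratio $O(m^{-2/3}\gamma^{-4/3})$ that~\cite[Theorem~4]{SY26} obtains with a different algorithm, \levelpr. For Borda count, choosing the voter by exponential weights gives ratio at most $12\lceil\log_2m\rceil+6$ (Theorem~\ref{thm:log}).

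\subsection{Related Work}

\paragraph{Competitive elicitation.}
Hosseini, Menon, Shah and Sikdar~\cite{HMSS21} studied competitive ratios with next-best queries for matching. Shah and Yu~\cite{SY26} carried the framework to voting, and theirs is the only earlier proof of the $O(\sqrt m)$ bound that we know. Besides Lemma~\ref{lem:opt}, we owe them two observations: few alternatives can be highly ranked at once, and each can absorb only so many queries before it is ruled out. Their form of the first observation requires all ballots to be read to a common depth, matched to the unknown winning score. Ours depends only on the total number of queries, which is why nothing has to be guessed.

\paragraph{Partial information.}
The extremal completion in Lemma~\ref{lem:opt} is the standard test for necessary winners under scoring rules; see Konczak and Lang~\cite{KL05} and Xia and Conitzer~\cite{XC11}. Kalech et al.~\cite{KKKG11} and Lu and Boutilier~\cite{LB11} evaluate incremental elicitation strategies empirically.

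\paragraph{Top-$k$ queries and covering.}
In databases, a next-best query is called a sorted access. Fagin, Lotem and Naor~\cite{FLN03} prove instance optimality under sorted access, with a ratio that grows with the number of lists (here, voters). Working on the object with the best optimistic score is a familiar idea there, as in Stream-Combine~\cite{GBK01} and Upper~\cite{MBG04}, so what we contribute for \bestfirst{} is the analysis. Theorem~\ref{thm:log} applies the multiplicative weights approach to covering problems~\cite{You95,AHK12}.

\section{Model}\label{sec:model}

\paragraph{Instances and Borda count.}
There are $n\ge1$ voters and a set $A$ of $m\ge2$ alternatives. Voter $v$ has a strict ranking, in which $a$ has position $\pi_v(a)\in\{1,\ldots,m\}$, with $1$ the best. Write
\[
R(a)=\sum_v\pi_v(a)\qquad\text{and}\qquad R^*=\min_{a\in A}R(a)\ge n.
\]
The Borda score of $a$ is $nm-R(a)$, so the \emph{winners} are the alternatives whose \emph{rank sum} $R(a)$ equals $R^*$.

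\paragraph{Next-best queries and competitive ratio.}
The \emph{depth} $d_v$ is the number of queries put to $v$ so far. The next query to $v$ reveals the alternative in her position $d_v+1$. The revealed prefixes form a \emph{certificate} if all profiles consistent with them have the same set of winners. Let $\opt$ be the least number of queries in a certificate for the given profile. An elicitation algorithm $\mathcal A$ chooses each query from the earlier answers and must end with a certificate. Its competitive ratio $\comp(\mathcal A)$ is the supremum, over all $n$ and all profiles, of its number of queries divided by $\opt$.

The answer to an $m$-th query is known in advance, so an algorithm supplies it without asking. Thus at most $n(m-1)$ queries are actually asked. Our other upper bounds hold even when these free queries are counted.

\paragraph{Counters.}
Voter $v$ \emph{hides} $a$ if $\pi_v(a)>d_v$. The \emph{counter} of $a$ is
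\[
c(a)=\sum_v\min\{\pi_v(a),d_v\}.
\]
Counters start at $0$. A query to $v$ adds $1$ to the counter of each alternative that $v$ hid just before it, including the one she reveals, and changes no other counter. In particular, the algorithm knows all counters. We always have $c(a)\le R(a)$, with equality when nobody hides $a$. A \emph{leader} is an alternative with the smallest counter.

\section{Warm Up: The Cost of a Certificate}\label{sec:warmup}

\begin{lemma}[Shah and Yu]\label{lem:opt}
For Borda count, $R^*\le\opt+n$ and $n(m-1)\le m\cdot\opt$. In particular, $n\le2\opt$ and $R^*\le3\opt$.
\end{lemma}

\begin{proof}
Let $(e_v)$ be the depths of an optimal certificate, let $w$ be a winner, and let $a\ne w$. Complete the prefixes by putting $a$ in the first open position wherever it is hidden, and $w$ in the last position wherever it is hidden. These positions differ when both are hidden. Let $R'$ denote rank sums in this completion. Since $w$ still wins,
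\begin{equation}\label{eq:cert}
R^*\le R'(w)\le R'(a)=\sum_v\min\{\pi_v(a),e_v+1\}\le\opt+n.
\end{equation}
At least $n-\opt$ voters were never queried and now rank $w$ last, so $R'(w)\ge n+(n-\opt)(m-1)$. With~\eqref{eq:cert}, this gives $n(m-1)\le m\cdot\opt$.
\end{proof}

Hence every elicitation algorithm for Borda count has ratio at most $m$, which covers the case $m\le4$.

\section{Borda Count}\label{sec:borda}

Call a query \emph{$B$-cheap} if, just before it, the queried voter hides an alternative with counter at most $B$. We call such an alternative a \emph{witness} of the query.

\begin{lemma}\label{lem:cheap}
For every integer $B\ge1$, every sequence of next-best queries contains at most $\sqrt{8m}\,B$ queries that are $B$-cheap.
\end{lemma}

\begin{proof}
Suppose there are $q\ge1$ cheap queries, and let $t=\lceil q/2\rceil$. Pause just after the $t$-th one. Let $S$ be the set of alternatives whose counter is now at most $B$, and let $k=|S|$.

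\emph{The second half needs $S$ to be large.} At least $t-1$ cheap queries remain. Counters never decrease, so each of these queries has a witness in $S$, and it raises that witness's counter. Every counter is already positive, so an alternative can be a witness at most $B$ more times. Hence
\[
t\le kB+1\le(k+1)B.
\]

\emph{The first half forces $S$ to be small.} The members of $S$ occupy $k$ distinct positions in each ranking, and $\min\{j,d\}\ge jd/m$ for $0\le j,d\le m$. Since $\sum_vd_v\ge t$ at the pause,
\[
kB\ge\sum_{a\in S}c(a)\ge\sum_v\sum_{j=1}^k\min\{j,d_v\}\ge\frac{k(k+1)}2\cdot\frac tm.
\]
Hence $t\le2mB/(k+1)$. (If $k=0$, this follows from $t\le B$.)

Multiplying the two bounds gives $t^2\le2mB^2$, so $q\le2t\le\sqrt{8m}\,B$.
\end{proof}

We would therefore like to make only $R^*$-cheap queries. We do not know $R^*$, but the counter of a leader never exceeds it.

\begin{quote}
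\textbf{Algorithm} \bestfirst. While some voter hides a leader, query such a voter. Then return the set of leaders.
\end{quote}

The choice of voter is immaterial; for definiteness, take the one with the least index.

\begin{theorem}\label{thm:main}
For every $m\ge2$, the deterministic algorithm \bestfirst{} determines the complete set of Borda winners, and
\[
\comp(\bestfirst)\le\min\{m,\,9\sqrt m\}.
\]
\end{theorem}

\begin{proof}
When the algorithm stops, nobody hides a leader. So in every consistent profile, each leader $a$ and each non-leader $b$ satisfy $R(a)=c(a)<c(b)\le R(b)$. The leaders have equal counters, so they are exactly the winners.

At any time, a leader $a$ and a winner $w$ satisfy $c(a)\le c(w)\le R^*$. Thus every query is $R^*$-cheap. By Lemmas~\ref{lem:cheap} and~\ref{lem:opt}, there are at most $\sqrt{8m}\,R^*\le9\sqrt m\,\opt$ queries. The bound $m$ was noted after Lemma~\ref{lem:opt}.
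\end{proof}

\subsection{The Same Proof for \texorpdfstring{\multiscale}{MultiScaleScore}}

Theorem~\ref{thm:main} already achieves the guarantee of~\cite[Theorem~6]{SY26}. Since Lemma~\ref{lem:cheap} applies to every query sequence, it also handles the particular algorithm named there, which we now restate in terms of ranks.

Let $L(a)=\sum_v\min\{\pi_v(a),d_v+1\}$, so that $c(a)\le L(a)\le R(a)$. Say that $a$ is \emph{exact at $v$} if $v$ has revealed it or $d_v=m-1$, and \emph{exact} if this holds at every voter. For $m\le4$, \multiscale{} reads all ballots. For $m\ge5$, it performs the following steps for each power of two $g=1,2,4,\ldots$ with $g\le\sqrt m$, and reads all ballots if no scale returns.
\begin{enumerate}
\item Bring every voter to depth at least $2g$.
\item For each $a$ in a fixed order: while $a$ is not exact and $L(a)\le ng$, query the first voter at which $a$ is not exact.
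\item If some exact alternative has rank sum at most $ng$, return the exact alternatives of least rank sum.
\end{enumerate}
The condition $L(a)\le ng$ is the test $\mathsf{UB}(a)\ge T_g$ of~\cite{SY26}. There, steps~2 and~3 are restricted to the alternatives that pass this test after step~1. The queries and output are the same, because $L$ never decreases.

\begin{theorem}[{\cite[Theorem~6]{SY26}, with $18$ in place of $20$}]\label{thm:multiscale}
The deterministic algorithm \multiscale{} determines the complete set of Borda winners. Its competitive ratio is at most $4$ for $2\le m\le4$, and at most $18\sqrt m$ for $m\ge5$.
\end{theorem}

\begin{proof}
By Section~\ref{sec:warmup}, we may assume $m\ge5$. After step~2, every alternative is exact or has rank sum above $ng$ in all consistent profiles. So any output of step~3 is correct, and step~3 does return if $ng\ge R^*$.

Let $g\ge1$ be the least power of two with $ng\ge R^*$, and let $B=ng$. Lemma~\ref{lem:opt} gives $n\le\frac54\opt$, so $B\le2R^*\le\frac92\opt$. If $g>\sqrt m$, the cost is at most $nm\le\sqrt m\,B$. Otherwise the algorithm returns by scale $g$. Over all scales, step~1 then makes at most $2B$ queries, and every query in step~2 is $B$-cheap. In both cases the cost is at most $(2+\sqrt{8m})B\le4\sqrt m\,B\le18\sqrt m\,\opt$.
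\end{proof}

\section{Two Extensions}\label{sec:extensions}

\subsection{Concave Scoring Rules}

A scoring vector $s_1\ge\cdots\ge s_m$ with $s_1>s_m$ elects the maximizers of $\sum_vs_{\pi_v(a)}$. Following~\cite{SY26}, it is \emph{concave} if $s_j-s_{j+1}$ is nondecreasing in $j$, and its \emph{top gap} is $\gamma=(s_1-s_2)/(s_1-s_m)$. In this subsection, winners and $\opt$ refer to this rule.

\begin{theorem}\label{thm:concave}
Consider a concave scoring rule with $\gamma>0$, and let $K=1/(\gamma(m-1))$. There is a deterministic algorithm that determines its complete set of winners with competitive ratio at most $(K+2)\sqrt{8m}=O(1/(\gamma\sqrt m))$.
\end{theorem}

\begin{proof}
Let $f(0)=0$ and $f(j)=1+(s_1-s_j)/(s_1-s_2)$ for $1\le j\le m$. The increments of $f$ start at $1$ and never decrease, and $f(m)=1+K(m-1)$. Hence $j\le f(j)\le1+K(j-1)$ for $1\le j\le m$, and $K\ge1$. Define
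\[
R_f(a)=\sum_vf(\pi_v(a)),\qquad c_f(a)=\sum_vf(\min\{\pi_v(a),d_v\}),\qquad R_f^*=\min_aR_f(a).
\]
The winners are the minimizers of $R_f$. Run \bestfirst{} with the minimizers of $c_f$ as leaders. It is correct as before, since $c_f(a)\le R_f(a)$ with equality when nobody hides $a$. A leader $a$ satisfies $c(a)\le c_f(a)\le R_f^*$, so every query is $\lfloor R_f^*\rfloor$-cheap. By Lemma~\ref{lem:cheap}, the cost is at most $\sqrt{8m}\,R_f^*$.

The completion from Lemma~\ref{lem:opt}, applied to an optimal certificate for this rule, gives
\[
\max\{R_f^*,\;n+(n-\opt)K(m-1)\}\le R_f'(w)\le R_f'(a)\le n+K\cdot\opt.
\]
Thus $n\le2\opt$ and $R_f^*\le(K+2)\opt$.
\end{proof}

In this notation, the ratio in~\cite[Theorem~4]{SY26} is $O(K^{4/3}m^{2/3})$ and ours is $O(K\sqrt m)$.

\subsection{A Logarithmic Competitive Ratio for Borda Count}

Lemma~\ref{lem:cheap} credits each late query with raising a single counter. We can do better by preferring voters who hide many contenders at once.

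\begin{quote}
\textbf{Algorithm} \heaviest. Give each alternative $a$ the weight $2^{-c(a)}$. While some voter hides a leader, query the voter, among all $n$, whose hidden alternatives have the largest total weight, breaking ties by index. Then return the set of leaders.
\end{quote}

\begin{theorem}\label{thm:log}
For every $m\ge2$, the deterministic algorithm \heaviest{} determines the complete set of Borda winners, and $\comp(\heaviest)\le12\lceil\log_2m\rceil+6$.
\end{theorem}

\begin{proof}
The stopping rule and output are those of \bestfirst, so the algorithm is correct.

\emph{The certificate gives a cover.} Let $(e_v)$ be the depths of an optimal certificate, and let $w$ be a winner. Put $x_v=e_v+\pi_v(w)$ and $N=\sum_vx_v=\opt+R^*\le4\opt$. Every $a$ satisfies $\sum_v\min\{\pi_v(a),x_v\}\ge R^*$. This is immediate for $a=w$, and follows from~\eqref{eq:cert} otherwise. A voter who has revealed $a$ contributes $\pi_v(a)$ to $c(a)$, so at all times
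\begin{equation}\label{eq:cover}
\sum_{v\text{ hides }a}x_v\ge R^*-c(a).
\end{equation}

\emph{One query.} Rescale the weights to $y_a=2^{R^*-c(a)}$. Let $U$ be the set of alternatives that someone hides, let $W=\sum_{a\in U}y_a$, and let $\Phi=\log_2(W/m)$. Initially $\Phi=R^*$. Before every query, $U$ contains a leader, whose weight is at least $1$, so $\Phi\ge-\log_2m$.

Suppose the queried voter hides total weight $pW$. Since she hides the most, and each member of $U$ is hidden by someone, $p\ge1/n$ and $p\ge1/m$. Moreover, by~\eqref{eq:cover} and the convexity of $y\log_2y$,
\[
NpW\ge\sum_vx_v\sum_{a:\,v\text{ hides }a}y_a\ge\sum_{a\in U}y_a\log_2y_a\ge W\log_2\frac W{|U|}\ge W\Phi.
\]
The query halves the weights that she hid, and $U$ can only shrink, so the new total is at most $(1-p/2)W$. Therefore $\Phi$ falls by more than
\begin{equation}\label{eq:drop}
\frac p2\ge\max\left\{\frac\Phi{2N},\ \frac1{2m},\ \frac1{2n}\right\}.
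\end{equation}

\emph{Total cost.} Let $\ell=\lceil\log_2m\rceil$, and suppose there are more than $2N\ell+2R^*+2n\ell$ queries. We use the three terms of~\eqref{eq:drop} in turn. If $2N$ consecutive queries take the potential from $\Phi$ to $\Phi'$, each lowers it by at least $\Phi'/(2N)$, so $\Phi'\le\Phi/2$. Hence $\Phi\le R^*/m$ after $2N\ell$ queries. After $2R^*$ more, $\Phi\le0$. After another $2n\ell$, we have $\Phi<-\ell$, which is impossible because a further query follows. The cost is thus at most $2N\ell+2R^*+2n\ell\le(12\ell+6)\opt$, by Lemma~\ref{lem:opt}.
\end{proof}

\section{Discussion}

The $O(\sqrt m)$ guarantee for Borda count needs no schedule of depths or thresholds. It holds for every algorithm that queries only voters who hide a leader.

\paragraph{The best ratio for Borda count.}
Shah and Yu ask whether a constant ratio is possible, and prove a lower bound of $3$ using three alternatives~\cite[Theorem~3]{SY26}. Theorem~\ref{thm:log} reduces the upper bound to $O(\log m)$ but leaves their question open.

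\paragraph{Other scoring rules.}
Theorem~\ref{thm:concave} says nothing when $\gamma=0$, as for veto with $m\ge3$, and we do not know whether its dependence on $\gamma$ is optimal. Rules that are not concave, such as the harmonic rule, are also outside its scope.

\end{document}
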